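# On Black-Box Reductions of Stochastic Optimal Control to Approximate Inference

Claude

*Autonomous unpublished manuscript*

***Abstract*—When control costs are matched to the noise, the optimal trajectory distribution is a Bayesian posterior. We ask whether a more elaborate use of inference can remove this condition when the cost is accessed as a black box. The controller may draw exact posterior samples from arbitrary probabilistic programs, which may couple many trajectories and may themselves call inference, nested to depth $d$. For every mismatch ratio $\kappa>1$ and every fixed $d$, we construct problems of horizon $T$ on which all such controllers of size $2^{o(T/\log T)}$ pay at least $(1-o(1))/(1-(1-1/\kappa)^d)$ times the optimal cost. This holds for KL control with two alternating weights. It also holds for linear diffusions with non-convex terminal cost and any unmatched pair of control cost and noise covariance. For KL control the factor is exact, since iterated posteriors attain it with polynomial size. The proof rests on a new switching lemma that removes one level of inference at a time.**

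## I. Introduction

*Stochastic optimal control* (SOC) and Bayesian inference coincide in one well understood case. If the control cost is proportional to the inverse noise covariance, or is a *Kullback-Leibler* (KL) divergence with a fixed weight, then the optimally controlled trajectory distribution is a posterior [10, 11, 21]. This *matching condition* ties a design choice to a physical property of the plant, and much work on control as inference aims to drop it. Rawlik, Toussaint and Vijayakumar [17] do so by iteration. One of their schemes uses each posterior policy as the next prior, with the aim of applying standard inference methods to general control problems.

This leaves a basic question open. Is SOC beyond the matching condition an inference problem at all? A more ingenious model, with auxiliary variables, learnt priors or many coupled copies of the system, might have the optimal control as its posterior. Classical hardness results [12, 15] do not exclude this for nearly matched problems. They combine noiseless decisions with uncontrollable noise, which amounts to infinite mismatch.

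We answer the question for black-box costs. Any fixed mismatch, however small, defeats every posterior-sampling method of bounded nesting depth, unless its size is nearly exponential in the horizon. The result is unconditional and places no restriction on the form of the models.

We also determine what each level of nesting buys. In KL control with weights in $[1,\kappa]$, the best approximation factor at depth $d$ and polynomial size is $1/(1-(1-1/\kappa)^d)$. A form of posterior policy iteration attains it. Finally, we show that one posterior suffices if the model is replicated each time the weight rises, so the exponential in the lower bound is of the right order.

## II. Preliminaries

### A. Stochastic Optimal Control

We use KL control with time-varying weights. The state is a binary string $x_{1:t}$, and the free dynamics $\nu$ append a fair bit. At step $t$ the controller chooses the distribution $\pi_t$ of $x_t$. Its expected cost is

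$$J=\mathbb E\Big[\ell(x_{1:T})+\sum_{t=1}^T\lambda_t\,\mathrm{KL}(\pi_t\|\nu)\Big],\qquad 0\le\ell\le G,\quad 1\le\lambda_t\le\kappa. \tag{1}$$

The optimal cost is $J^*=V_0$, where

$$V_T=\ell,\qquad V_{t-1}(x_{1:t-1})=-\lambda_t\ln \mathbb E_{x_t\sim\nu}\,e^{-V_t(x_{1:t})/\lambda_t}, \tag{2}$$

and the optimal transition is proportional to $e^{-V_t/\lambda_t}$. For a constant weight $\lambda$, the optimal trajectory distribution is the posterior proportional to $e^{-\ell/\lambda}$. We call $\kappa$ the *mismatch* and write

$$\rho=1-1/\kappa,\qquad U=\#\{t:\lambda_{t+1}>\lambda_t\}.$$

We also consider the continuous time problem

$$dx=\mathbf B_t(u\,dt+d\xi),\quad x_0=0,\qquad J=\mathbb E\Big[\ell(x_T)+\tfrac12\int_0^T u^\top\mathbf Hu\,dt\Big], \tag{3}$$

where $\xi$ is a Brownian motion with covariance $\mathbf Q$. Controls are non-anticipating functions of the noise, of the controller's random numbers and of what it has learnt about $\ell$. The matching condition is $\mathbf H\propto\mathbf Q^{-1}$, and the eigenvalues of $\mathbf{HQ}$ play the role of the weights.

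### B. Inference Model

Everything except $\ell$ is known to the controller. We formalise inference through the rejection semantics of probabilistic programming [7, 16].

**Definition.** A *$(0,w)$-program* is a randomised algorithm that evaluates $\ell$ at most $w$ times. A *$(d,w)$-program* is a randomised algorithm that performs at most $w$ operations, each an evaluation of $\ell$ or a call $\mathrm{Infer}(\mathcal M)$.

The model $\mathcal M$ is any $(d-1,w)$-program that either rejects, or accepts with an output. It may depend on the caller's random numbers and earlier answers. The call runs $\mathcal M$ independently $2^w$ times and returns the index and output of the first accepting run, or reports failure. It counts as one operation. All other computation is free.

A *$(d,w)$-controller* performs at most $w$ such operations during an episode. We call $d$ the *depth* and $w$ the *size*.

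A likelihood with values in $[0,1]$ is an acceptance probability. If the evidence is $Z$, a call fails with probability at most $\exp(-2^wZ)$ and otherwise returns an exact posterior sample. Repeated calls estimate bounded posterior expectations, and the returned indices estimate $Z$ to small relative error. Exact evaluation of $Z$ is not provided.

Depth differs from the number of iterations. A method that samples a posterior, fits a policy to the samples and repeats has depth one. Depth grows only when a model invokes inference internally, for example when its prior is an earlier posterior policy recomputed at every state.

### C. General Lower Bound

Our main result is the following.

**Theorem 1.** *Let $\kappa>1$, $d\ge1$, $\varepsilon\in(0,1]$ and $w\ge200\kappa/\varepsilon^2$. There are a horizon $T$, weights $\lambda_t\in\{1,\kappa\}$, a number $G\in[1/\varepsilon,\kappa T]$ and a distribution over costs $\ell:\{0,1\}^T\to\{0,G\}$ such that, on average over $\ell$,*

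*(i) the optimal cost is at most $(1+\varepsilon)(1-\rho^d)\,G$;*

*(ii) every $(d,w)$-controller has expected cost at least $(1-\varepsilon)\,G$.*

*With absolute implied constants,*

$$T=O\big(d^4\varepsilon^{-2}\log w\,\log(d\log w)\big),\qquad U=O\big(d^4\varepsilon^{-1}\log w\big).$$

*Proof:* see Supplementary Material. ■

Applying no control costs at most $G$. On these problems, therefore, inference of depth $d$ gains almost nothing. For fixed $d$ and $\kappa$, any worst-case factor below $1/(1-\rho^d)$ requires size $2^{\Omega(U)}$ and $2^{\Omega(T/\log T)}$.

The same holds in the setting of path integral control, with constant cost and noise matrices.

**Corollary 2.** *Let $\mathbf H,\mathbf Q$ be positive definite and violate the matching condition. Scale costs so that the smallest eigenvalue of $\mathbf{HQ}$ is $1$, and let $\kappa$ be the largest. Then (i) and (ii) hold for problem (3), with the same $T$ and $G$, state space $\mathbb R^T$, piecewise constant $\mathbf B_t$, and terminal costs that are constant on each orthant.*

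*Proof:* see Supplementary Material. ■

## III. Solutions by Inference

We now show that Theorem 1 is sharp for problem (1), both in the factor and in the size. The two constructions adapt known ideas, credited in III-C.

### A. Posterior Policy Iteration

Put $\theta_t=1-\lambda_t/\kappa$. Starting from the uniform distribution $q^0$, consider

$$q^{n+1}(x_{1:T})\propto e^{-\ell(x_{1:T})/\kappa}\prod_{t=1}^T q^n(x_t|x_{1:t-1})^{\theta_t}. \tag{4}$$

Each step is a posterior whose factors come from the previous posterior policy. Estimating those factors by sampling gives a program of depth $n$ for the $n$-th iterate.

**Theorem 3.** *For all weights in $[1,\kappa]$, all $d\ge1$ and all $\delta\in(0,1)$, there is a $(d,w)$-controller, with $w$ polynomial in $T,G,d,\kappa,1/\delta$, whose cost for every $\ell$ is at most $J^*/(1-\rho^d)+\delta$.*

*Proof:* see Supplementary Material. ■

Together with Theorem 1, this fixes the depth needed for near optimal control up to a constant factor.

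**Corollary 4.** *Fix $\kappa>1$ and consider problems (1) with $T,G\le n$. Cost at most $J^*+1$ is achievable with polynomial size and depth $\lceil\ln(3n)/\ln(1/\rho)\rceil$. For large $n$ it is not achievable on all such problems with depth $\lfloor\ln n/(5\ln(1/\rho))\rfloor$, even with size $2^{\sqrt n}$.*

*Proof:* see Supplementary Material. ■

### B. A Single Posterior

Nesting can be traded for size. A fall in the weight can be absorbed into a random prior, and a rise can be absorbed by branching the trajectory into copies.

**Theorem 5.** *Let $R=\prod_{t<T}\lceil\lambda_{t+1}/\lambda_t\rceil$. There is a random prior over $R$-tuples of trajectories, independent of $\ell$, with the following property. Under the likelihood $\prod_{i=1}^R e^{-\ell(x^i)/\lambda_T}$, the posterior law of $x^1$, averaged over the choice of prior, is exactly the optimal trajectory distribution. Hence a $(1,w)$-controller with $w$ polynomial in $R,T,G,\kappa,1/\delta$ has cost at most $J^*+\delta$.*

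*Proof:* see Supplementary Material. ■

For weights in $\{1,\kappa\}$ we have $R=\lceil\kappa\rceil^U$, to be compared with the lower bound $2^{\Omega(U)}$. For non-increasing weights $R=1$. The prior uses exponentially many random numbers, which our model does not charge for.

### C. Relation to Previous Work

*1) Control as Inference:* The matched case is due to [10, 11, 21]. Posterior policy iteration was introduced in [17] and has Monte Carlo versions such as [22]. Its limit there is risk seeking, whereas (4) targets the risk neutral cost (1). The exact KL iteration of [17] constrains the dynamics in each step and is not a posterior computation, so its convergence is consistent with Theorem 1.

*2) Mirror Descent:* Iteration (4) is mirror descent on trajectory distributions, a viewpoint developed for diffusions in [3]. Its rate follows from the relative smoothness calculation of [13], and we do not claim that calculation as new. Recursive implementations of first order methods along the realised trajectory appear in [6, 23].

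*3) Random Utilities:* For non-increasing weights, (2) is the nested logit model [14], and we use its representation by stable variables [5]. Removing an alternation by replication goes back to [2].

*4) Circuit Lower Bounds:* Approximate counting lies in the polynomial hierarchy [19], which links nested inference to circuits of bounded depth. Our overall plan, removing one layer at a time by a random projection, follows [9, 18]. Interactive proofs were separated from the hierarchy, relative to an oracle, in [1].

Those arguments use hard quantifiers or majority gates. Recursion (2) offers only soft minima at two temperatures, which may be almost equal. The decoy construction below, and the switching lemma for it, are to our knowledge new. One step uses Talagrand's induction method [20].

## IV. Hard Control Problems

### A. Parameters

Given $\kappa,d,\varepsilon,w$ as in Theorem 1, set

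$$\sigma=(3w)^{d+2},\quad s=2\sigma,\quad W=w(5sw)^d,\quad k=\lceil\log_2W\rceil,\quad p=\frac1{4W},\quad N=2^{3k},$$

$$\gamma=\varepsilon/10,\qquad m=\lceil d(k+1)/\gamma\rceil,\qquad m_j=\lceil m\rho^{j-1}\rceil+k\quad(1\le j\le d).$$

Let $K$ be the least power of two with $K\ge\ln(4Wm)$. Let $A$ be the least power of two for which $a=\ln(A/2)$ is at least $\gamma^{-1}\ln(2K)$. Put

$$M=KA,\qquad G=\kappa am.$$

Then $m_j\le2m$, $a\ge7$ and $a\le\ln M\le(1+\gamma)a$.

In (2), consecutive bits of equal weight act as a single move over a larger alphabet. We call a move *cold* if its weight is $1$ and *hot* if its weight is $\kappa$.

### B. Strategies and Decoys

A *block* of level $j$ consists of $m_j$ rounds. Each round is a cold *message* in $[M]$ followed by a hot *coin* in $[A]$. The elements of $\Omega_j=([M]\times[A])^{m_j}$ are *cells*. A *history* is a sequence of fewer than $m_j$ complete rounds. We define two random sets of cells.

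- For the *strategy set* $S$, draw an independent uniform message $h(n)$ for every history $n$. A cell belongs to $S$ if all its messages agree with $h$.
- For the *decoy* $D$, draw an independent uniform *lucky coin* $\phi(n,\mu)$ for every history $n$ and message $\mu$. A cell belongs to $D$ if at most $k$ of its coins are not lucky.

A controller enters $S$ by steering cold moves only. To enter $D$ it must steer hot moves, at about $\kappa$ times the price. A model, however, can choose messages with hindsight, and decoys then supply whatever small pattern a strategy set would.

**Lemma 6.** *For every family $\mathcal C$ of sets of at most $W$ cells,*

$$\Pr(D\text{ contains a member of }\mathcal C)\ \ge\ \tfrac12\Pr(S\text{ contains a member of }\mathcal C).$$

*Proof:* see Supplementary Material. ■

### C. Projections

Define sets of trajectory prefixes by

$$I_d=[N],\qquad I_{j-1}=I_j\times[N]\times\Omega_j\times[N].$$

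All moves in $[N]$ are cold. From $u\in I_j$ the system selects one of $N$ blocks, runs through it to a cell, and selects one of $N$ *positions*. The set $I_0$ consists of complete trajectories.

A random *projection* $\Phi_j$ maps a table $z\in\{0,1\}^{I_j}$ to a table $y\in\{0,1\}^{I_{j-1}}$. It first defines a table $g$ on cells. Independently, each block below each $u\in I_j$ takes one of three forms.

| Type | Probability | Value of $g$ in the block |
|---|---|---|
| decoy | $1-p$ | $1$ on a fresh copy of $D$, and $0$ elsewhere |
| empty | $7p/8$ | $0$ |
| planted | $p/8$ | $z(u)$ on a fresh copy of $S$, and $0$ elsewhere |

Each position below each cell is then independently *open* with probability $p$. An open position below cell $c$ has $y=g(c)$, and all other positions have $y=0$. Thus every entry of $y$ is a constant or a copy of an entry of $z$.

Draw $\Phi_1,\dots,\Phi_d$ independently, and put $y_{j-1}=\Phi_j(y_j)$ and $\ell=G(1-y_0)$. Let $\ell^0$ be the cost obtained from $y_d=0$. Let $\ell^1$ be the cost obtained, with the same projections, when $y_d$ has a single $1$ at a uniformly random place. The distribution in Theorem 1 is that of $\ell^1$.

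**Lemma 7.** *Always $J^*(\ell^0)\ge(1-\gamma)G$, while $\mathbb E\,J^*(\ell^1)\le(1+5\gamma)(1-\rho^d)G$.*

*Proof:* see Supplementary Material. ■

### D. Removing One Level of Inference

A *term* is a conjunction of table entries and negated entries, with no entry occurring twice. A *list* of width $W'$ is a finite sequence of terms, each involving at most $W'$ entries. Its *value* is the index of its first true term, or $\infty$ if there is none. A list is *positive* if it has no negations.

If each run of a model is a decision tree of depth $W'$, then the answer to Infer is determined by a list of width $W'$. Its terms are the accepting paths, ordered by run.

**Lemma 8 (switching).** *For every list of width $W'\le W$ on $I_{j-1}$ there is a decision tree on $I_j$, depending on $\Phi_j$ and of depth at most $5sW'$, with the following property. For every fixed $z$, with probability at least $1-2^{1-s}$ over $\Phi_j$, the tree on input $z$ returns the value of the list on $\Phi_j(z)$.*

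*Proof:* see Supplementary Material. ■

Applying the lemma $d$ times turns a program into a decision tree on $y_d$, which is too shallow to find the single $1$.

**Proposition 9.** *Run a $(d,w)$-program, followed by one further evaluation of the cost, on $\ell^0$ and on $\ell^1$ with the same random numbers. With probability at least $1-1/w$ it receives the same answers in both runs.*

*Proof:* see Supplementary Material. ■

## V. Conclusion

For black-box costs, the identity between control and inference does not survive any fixed mismatch between noise and control cost in problem (3). Larger models and longer sequences of sampling and fitting do not restore it, short of nearly exponential size. In KL control the resource that helps is nesting, and its exact worth is the factor $1/(1-(1-1/\kappa)^d)$.

These are worst-case statements, and the hard costs are discontinuous and non-convex. They do not address convex costs, methods that inspect a formula for the cost, or oracles that return exact normalising constants.

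---

# Supplementary Material

## 1 Proofs of the Results in the Main Text

### 1.1 Strategies and Decoys (cf. IV-B)

*Proof of Lemma 6.* Discard the members of $\mathcal C$ that lie in no strategy set. Each remaining $C$ passes through at most $2Wm$ histories and uses a single message $\mu_C(n)$ at each such history $n$. Let $c_C(n)$ be a coin taken by the largest number of cells of $C$ passing through $n$.

Follow one cell of $C$. Whenever it takes a coin other than $c_C(n)$, the number of cells of $C$ that still agree with it is at least halved. This can happen at most $\log_2W\le k$ times.

For independent random sets $R_n\subseteq[M]\times[A]$, let $E$ be the event that some $C\in\mathcal C$ has $(\mu_C(n),c_C(n))\in R_n$ at all its histories. We compare two laws for $R_n$.

1. Let $R_n$ be the graph of $\phi(n,\cdot)$. By the halving argument, $E$ implies that $D$ contains a member of $\mathcal C$.
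2. Let $R_n$ be empty with probability $e^{-K}$, and $\{h(n)\}\times[A]$ otherwise. Since $2Wme^{-K}\le\frac12$, we have $\Pr(E)\ge\frac12\Pr(S\text{ contains a member of }\mathcal C)$.

It remains to show that changing one $R_n$ from the second law to the first cannot decrease $\Pr(E)$. Given the other sets, $E$ is either certain or is the event that $R_n$ meets a fixed set of pairs. Suppose these pairs involve $r$ distinct messages. Under the second law the probability is $(1-e^{-K})r/M$. Under the first it is at least

$$1-(1-1/A)^r\ \ge\ 1-e^{-Kr/M}\ \ge\ (1-e^{-K})\,r/M,$$

by concavity. Changing the histories one at a time gives the result. ■

### 1.2 Optimal Costs (cf. IV-C)

*Proof of Lemma 7.* Put $G_j=(1-\rho^j)G$ and $\Delta_j=j\kappa(k+1)$, so that $G_j-G_{j-1}=am\rho^{j-1}$. We claim that for every $u\in I_j$,

$$V(u)\ge G_j-\Delta_j,\qquad\text{and}\qquad V(u)\ge G-\Delta_j\ \text{ if }y_j(u)=0. \tag{5}$$

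This is clear for $j=0$. Assume it for $j-1$. The soft minimum in (2) is at least the minimum. So every cell has value at least $G_{j-1}-\Delta_{j-1}$, and every cell with $g=0$ has value at least $G-\Delta_{j-1}$. We bound the value at the start of each block.

*Blocks with $g\equiv0$.* The value is at least $G-\Delta_{j-1}$.

*Decoys.* At a cold move, $e^{-V/\kappa}$ is at most its maximum over the successors. At a hot move it equals their average. Under any rule for choosing messages, uniform coins are lucky independently with probability $1/A$. The probability of ending in $D$ is therefore at most

$$2^{m_j}A^{-(m_j-k)}\le\exp(k-am\rho^{j-1}).$$

Since $G_{j-1}+\kappa am\rho^{j-1}=G$, it follows that

$$e^{-V/\kappa}\le(e^k+1)\,e^{-(G-\Delta_{j-1})/\kappa},$$

and so $V\ge G-\Delta_j$.

*Planted blocks with $y_j(u)=1$.* Lowering all weights to $1$ cannot raise the value. The set $S$ holds a fraction $M^{-m_j}\le\exp(-am\rho^{j-1})$ of the cells. Hence $e^{-V}\le e^{\Delta_{j-1}}(e^{-G_j}+e^{-G})$, and so $V\ge G_j-\Delta_j$.

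Taking the minimum over blocks proves (5). For $y_d=0$ it gives $J^*(\ell^0)\ge G-d\kappa(k+1)\ge(1-\gamma)G$.

For $\ell^1$, use a policy that leaves hot moves uncontrolled and makes cold moves deterministically. It first selects the $1$ of $y_d$. On each level it selects a planted block, follows $h$, and selects an open position. It ends with $\ell=0$ unless a planted block or an open position is missing, in which case it continues with arbitrary deterministic cold moves. Averaged over $\ell^1$, this exception has probability at most $2de^{-pN/8}\le2de^{-W^2/32}\le1/w$. Therefore

$$\mathbb E\,J^*(\ell^1)\le(2d+1)\ln N+\sum_jm_j\ln M+G/w.$$

The first and last terms are each at most $\gamma am$, and $am\le G_d$. Also $\sum_jm_j\le m\kappa(1-\rho^d)+\gamma m$, so the middle term is at most $(1+\gamma)^2G_d$. The total is at most $(1+5\gamma)G_d$. ■

### 1.3 The Switching Lemma (cf. IV-D)

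*Proof of Lemma 8.* Fix $z$. Given $g$, the entries of $y=\Phi_j(z)$ are independent, and each equals $1$ with probability at most $p$. By Lemma 10, a procedure that evaluates at most $2s$ positive lists finds the required value, except with probability $4^{-s}$. Once the open positions are fixed, we may delete terms containing a closed position and regard these as positive lists in $g$, of width at most $W'$.

*The tree.* The tree knows $\Phi_j$ and simulates this procedure. To evaluate a positive list, it takes the first term not known to be false from $\Phi_j$ and the entries of $z$ read so far. It reads the at most $W'$ entries on which that term depends. If the term is true, the list is evaluated. Otherwise we record a *miss* and the tree repeats. If no term remains, the value is $\infty$.

We cut the tree off at depth $5sW'$. It suffices to show that more than $3s$ misses occur with probability at most $2^{-s}$.

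*Bounding the misses.* Call a block *dark* if it lies below some $u$ with $z(u)=0$. Call a dark block a *hole* if it is not a decoy. The table $g$ vanishes on holes. Let $\mathcal A$ consist of the open positions, the blocks that are not dark, the set of holes, and the contents of the dark decoys. It determines $g$, and hence all the lists evaluated and their values.

Consider the terms that precede the first true term of their list (all terms, if none is true) and whose cells outside the holes all have $g=1$. Let $\mathcal F$ be the family of their sets of cells inside the holes. This family is determined by $\mathcal A$. Its members are nonempty, because these terms are false.

For a set $X$ of cells in the holes, let $\tau(X)$ be the least number of holes that must be emptied so that $X$ contains no member of $\mathcal F$. Now let $X$ be the union of the strategy sets of the planted holes, and fix a set of $\tau(X)$ holes attaining this minimum.

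A missed term gives a member of $\mathcal F$ contained in $X$, so it meets one of these holes. The entry $z(u)=0$ above that hole had not been read, since otherwise the term would have been known to be false. It is read during the miss. Hence there are at most $\tau(X)$ misses.

*Replacing strategy sets by decoys.* Given $\mathcal A$, each hole independently carries a fresh strategy set with probability $1/8$. Let $Y$ consist of an independent fresh decoy in every hole. By Lemma 6, the hypothesis of Lemma 11 holds conditionally on $\mathcal A$. Therefore

$$\mathbb E\,2^{\tau(X)}\le\mathbb E\,2^{\tau(Y)}. \tag{6}$$

*Exposing the holes.* Let $\tilde g$ be $g$ with the holes filled by $Y$. In $\tilde g$ every dark block is an independent decoy. Conditionally on $\tilde g$ and the open positions, each dark block is therefore a hole independently with probability $p$. The table $g$ is obtained from $\tilde g$ by emptying the holes.

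Replay the procedure, revealing holes only as needed. For the current list, take the first term that is true in $\tilde g$ and meets no revealed hole. If there is none, the value is $\infty$. Otherwise inspect, one by one, the dark blocks it meets that have not yet been inspected, stopping at the first hole. If a hole is found, repeat. If none is found, this term is the first true term in $g$, and we pass to the next list.

Each attempt finds a hole with conditional probability at most $pW'\le\frac14$. So the number $L$ of holes found for one list satisfies

$$\mathbb E[2^L\mid\text{past}]\le\sum_{i\ge0}2^i4^{-i}=2.$$

A member of $\mathcal F$ contained in $Y$ comes from a term that is true in $\tilde g$ and was passed over. Such a term meets a revealed hole. Thus $\tau(Y)$ is at most the total number of holes found, and $\mathbb E\,2^{\tau(Y)}\le2^{2s}$.

By (6) and Markov's inequality, $\Pr(\tau(X)>3s)\le2^{-s}$. The total failure probability is at most $4^{-s}+2^{-s}\le2^{1-s}$. ■

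### 1.4 Nested Programs (cf. IV-D)

*Proof of Proposition 9.* Give an independent random tape to the main program and to every nested run, addressed by its sequence of operation and run numbers. Fix all tapes. Everything is now a deterministic function of $y_0$. We let a program halt on any sequence of answers that no table produces. A call made by a $(j,w)$-program has *level* $j$.

*Counting calls.* Let $2^{a_j}$ bound the number of answer sequences of a $(j,w)$-program. We may take $a_0=w$. A call of level $j$ has at most $2^{w+a_{j-1}}+1$ answers, so $w(w+a_{j-1}+1)$ is a valid choice for $a_j$. Thus we may take $a_j=w(3w)^j$.

Let $n_j$ be the largest number of calls, at all levels and over all tables, that can arise inside a $(j,w)$-program. Then $n_0=0$ and $n_j\le w2^{a_j}(1+2^wn_{j-1})$. Consequently

$$\log_2(1+n_d)\le\sum_{j=1}^d(\log_2w+a_j+w)\le\sum_{j=1}^d(3w)^{j+1}\le\sigma.$$

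*Replacing calls by trees.* Put $W_j=w(5sw)^{j-1}$. We assign to every possible call of level $j$ a decision tree on $y_j$, of depth at most $5sW_j$, that depends only on $\Phi_1,\dots,\Phi_j$.

Each run of the call's model performs at most $w$ operations. Replace its calls by their trees. Replace its evaluations by the constants or entries of $y_{j-1}$ that they equal. Each run becomes a decision tree on $y_{j-1}$ of depth at most $W_j$, so the call becomes a list of width $W_j$. We assign to it the tree of Lemma 8, which reports failure if it gives up or is cut off.

The list depends only on $\Phi_1,\dots,\Phi_{j-1}$, and $y_j$ depends only on $y_d$ and $\Phi_{j+1},\dots,\Phi_d$. Both are independent of $\Phi_j$, so Lemma 8 applies conditionally on them. By a union bound over all calls and both costs, every tree agrees with its list, except with probability $2\cdot2^\sigma\cdot2^{1-s}=2^{2-\sigma}$. When they all agree, induction on the level shows that every tree returns the true answer of its call.

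The main program, with its further evaluation, thus becomes a decision tree on $y_d$ of depth at most $W+1$. This tree is independent of the place of the single $1$. Its path on $y_d=0$ reads that place with probability at most $(W+1)/N$. Finally, $2^{2-\sigma}+(W+1)/N\le1/w$. ■

### 1.5 The Lower Bounds (cf. II-C)

*Proof of Theorem 1.* Part (i) follows from Lemma 7.

We have $k=O(d^2\log w)$, $m=O(dk/\varepsilon)$ and $a=O(\varepsilon^{-1}\log(d\log w))$. Moreover

$$U=\sum_jm_j\le2dm,\qquad T\ln2=(2d+1)\ln N+\sum_jm_j\ln(MA).$$

These give the stated bounds on $T$, $U$ and $G$. The estimates in 1.2 also give $T\ln2\le3G$. The realised cost of any controller is therefore at most $G+\kappa T\ln2\le4\kappa G$.

For (ii), regard the randomness of the plant as part of the controller's tape. An episode is then a $(d,w)$-program, and one further evaluation determines its realised cost. By Proposition 9, the expected costs on $\ell^0$ and $\ell^1$ differ by at most $4\kappa G/w\le\gamma G$. The former is at least $(1-\gamma)G$ by Lemma 7, so the latter is at least $(1-2\gamma)G$. ■

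*Proof of Corollary 2.* After a linear change of control coordinates, $\mathbf Q$ is the identity and $\mathbf H$ is diagonal. One channel has weight $1$ and another has weight $\kappa$. During $(t-1,t]$, let the input matrix feed the channel of weight $\lambda_t$ into the $t$-th state coordinate, and feed nothing else. Apply the costs $\ell^0,\ell^1$ to the signs of the final state.

For a standard Brownian motion $\beta$ on $[0,1]$ and bounded measurable $f$, the Boué-Dupuis formula [4] states that

$$\inf_u\mathbb E\Big[f\Big(\beta_1+\int_0^1u\,dt\Big)+\frac\lambda2\int_0^1u^2dt\Big]=-\lambda\ln\mathbb E\,e^{-f(\beta_1)/\lambda},$$

where $u$ ranges over adapted controls. Apply it backwards over the unit intervals, conditioning on the past, on the inactive channels and on the controller's random numbers. This yields recursion (2). The optimal costs are therefore those of Lemma 7.

Given a controller, switch it off once its accumulated control cost reaches $G/\gamma$. On every path this multiplies the realised cost by at most $1+\gamma$, and the new cost is at most $2G/\gamma$. Regard the noise path as part of the tape. By Proposition 9, the new expected costs on $\ell^0$ and $\ell^1$ differ by at most $2G/(\gamma w)\le\gamma G$. The original controller thus pays at least $(1-2\gamma)G/(1+\gamma)\ge(1-\varepsilon)G$ on $\ell^1$. ■

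### 1.6 Posterior Policy Iteration (cf. III-A)

*Proof of Theorem 3.* For a trajectory distribution $q$, write $q_t=q(x_t|x_{1:t-1})$ and let $J(q)$ be its cost (1). Fix a sample size $b$. For now, let calls run until they accept.

*The programs.* Let $q^0$ be uniform. To sample $q^{n+1}$ given a prefix, call Infer on the following model.

1. Complete the trajectory uniformly.
2. For each $t$, draw $b$ samples from $q^n(\cdot|x_{1:t-1})$. If $b_t$ of them equal $x_t$, put $f_t=(1+b_t)/(1+b)$.
3. Accept with probability $e^{-\ell/\kappa}\prod_tf_t^{\theta_t}$.

The sampler for $q^n$ has depth $n$, and

$$q^{n+1}\propto e^{-\ell/\kappa}\prod_t\tilde q_t^{\,\theta_t},\qquad\tilde q_t=(\mathbb Ef_t^{\theta_t})^{1/\theta_t},$$

where we put $\tilde q_t=q^n_t$ if $\theta_t=0$. For a binomial count, $\mathbb E[1/f_t]\le1/q_t^n$ and $\mathbb Ef_t\le q^n_t+1/b$. The power mean inequality gives $q^n_t\le\tilde q_t\le q^n_t+1/b$.

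*The rate.* Define $F(q)=\sum_t\theta_t\,\mathbb E_q\ln(q_t/\tilde q_t)$. Since $0\le\theta_t\le\rho$, the bounds on $\tilde q_t$ imply

$$-2T/b\le F(q)\le\rho\,\mathrm{KL}(q\|q^n).$$

Expanding the logarithms shows that $J(q)/\kappa+F(q)-\mathrm{KL}(q\|q^{n+1})$ does not depend on $q$. Compare any $q$ with $q^{n+1}$ and put $\eta=2\kappa T/b$. This gives

$$J(q^{n+1})\le J(q)+\kappa\rho\,\mathrm{KL}(q\|q^n)-\kappa\,\mathrm{KL}(q\|q^{n+1})+\eta. \tag{7}$$

Taking $q=q^n$ shows that $J(q^{n+1})\le J(q^n)+\eta$. Now take $q$ to be the optimal distribution $q^*$, and write $E_n=\mathrm{KL}(q^*\|q^n)$. For $1\le n\le d$,

$$J(q^d)-J^*-d\eta\le\kappa(\rho E_{n-1}-E_n).$$

Multiply by $\rho^{d-n}$ and sum. The multipliers add up to $\kappa(1-\rho^d)$. Also $E_0\le J^*$, because $\ell\ge0$ and $\lambda_t\ge1$. Hence

$$J(q^d)\le\frac{J^*}{1-\rho^d}+d\eta.$$

*The controller.* At each step, let $\pi_t$ be the empirical distribution of $b$ samples from $q^d(\cdot|x_{1:t-1})$. The trajectory then has law $q^d$. The extra cost per step is $\lambda_t\mathbb E\,\mathrm{KL}(\pi_t\|q^d(\cdot|x_{1:t-1}))$, which is at most $\kappa/b$ by the $\chi^2$ bound. With $b=\lceil6d\kappa T/\delta\rceil$ the errors total at most $\delta/2$.

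Finally, restore the limit of $2^w$ runs. Every run accepts with probability at least $e^{-G}(1+b)^{-T}$, and at most $(w2^w)^{d+1}$ calls are executed. A polynomial $w\ge Tb+1$ makes the probability of any failure at most $\delta/(2G+2\kappa T)$. This adds at most $\delta/2$ to the cost. ■

*Proof of Corollary 4.* At the first depth $\rho^d\le1/(3n)$, so Theorem 3 with $\delta=\frac12$ gives excess cost at most $1$.

At the second depth, apply Theorem 1 with $w=\lceil2^{\sqrt n}\rceil$ and $\varepsilon=\rho^d/4\ge n^{-1/5}/4$. Then $T$ and $G$ are at most $n^{9/10+o(1)}$. The average excess cost is at least $(\rho^d-2\varepsilon)G=2\varepsilon G\ge2$. ■

### 1.7 A Single Posterior (cf. III-B)

*Proof of Theorem 5.* Suppose first that the weights are non-increasing, and allow any finite alphabets with uniform free dynamics. We use two facts about independent standard Gumbel variables $\omega,\omega_i$.

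- The maximum of $c_i+\lambda\omega_i$ is distributed as $\lambda\ln\sum_ie^{c_i/\lambda}+\lambda\omega$. It is independent of the maximiser, whose law is proportional to $e^{c_i/\lambda}$.
- If $\Sigma>0$ is independent of $\omega$ and $\mathbb Ee^{-r\Sigma}=e^{-r^\alpha}$ with $\alpha\in(0,1]$, then $\alpha(\omega+\ln\Sigma)$ is standard Gumbel. Indeed, $\Pr(\omega+\ln\Sigma\le v)=\mathbb E\exp(-\Sigma e^{-v})=\exp(-e^{-\alpha v})$.

For every prefix $x_{1:t}$ with $1\le t<T$, draw an independent such $\Sigma$ with $\alpha=\lambda_{t+1}/\lambda_t$, and put $\zeta(x_{1:t})=\lambda_{t+1}\ln\Sigma$. Give each trajectory an independent $\omega(x)$ and the score

$$-\ell(x)+\sum_{t<T}\zeta(x_{1:t})+\lambda_T\,\omega(x).$$

Consider the best score among the completions of $x_{1:t}$, omitting the terms $\zeta$ of shorter prefixes. By backward induction, it is distributed as $c_t-V_t(x_{1:t})+\lambda_t\omega$ for a constant $c_t$. It is independent of the best completion, which has the optimal law. In the inductive step, the first fact handles the maximum over successors. The second converts $\lambda_{t+1}\omega+\zeta$ into $\lambda_t$ times a Gumbel variable.

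The overall maximiser therefore has the optimal law. Given $\zeta$, the first fact shows that it is a posterior sample for the prior proportional to $\exp(\sum_t\zeta(x_{1:t})/\lambda_T)$ and the likelihood $e^{-\ell/\lambda_T}$.

For general weights, put $r_1=1$ and $r_{t+1}=r_t\lceil\lambda_{t+1}/\lambda_t\rceil$. Form a problem whose state at time $t$ is a tree of $r_t$ trajectories. Each is copied $r_{t+1}/r_t$ times before the next bits are appended. Give this problem the weights $\lambda_t/r_t$, which are non-increasing, and the terminal cost $R^{-1}\sum_i\ell(x^i)$.

Substitution in (2) shows that its value at time $t$ is $r_t^{-1}\sum_iV_t(x^i_{1:t})$, and that every copy follows the optimal transitions of the original problem. The first part now gives the required prior and likelihood.

For the controller, apply this construction to the remaining horizon at each step, with a fresh prior for every sample. Use empirical distributions as in 1.6. The evidence is at least $e^{-RG}$, so the stated size suffices. ■

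## 2 Other Lemmas

**Lemma 10.** *For every list of width $W'$ there is a procedure, evaluating at most $2s$ adaptively chosen positive lists of width at most $W'$, with the following property. If the entries of $y$ are independent and each equals $1$ with probability at most $1/(4W')$, it finds the value of the list except with probability $4^{-s}$.*

*Proof.* Keep a set $O$ of entries known to equal $1$, initially empty. Perform at most $s$ rounds of the following steps.

1. Discard the terms that negate an entry of $O$. Delete the negated entries from the other terms and evaluate the resulting positive list. If no term is true, return $\infty$.
2. Let $C$ be the original term found, and add its positive entries to $O$.
3. Evaluate the positive list whose terms are the single entries negated in $C$. If none is true, return the index of $C$. Otherwise add the entry found to $O$.

Any returned value is correct. Before step 3, the answers so far say exactly that the entries of $O$ equal $1$ and that certain positive terms are false. The latter is a decreasing event in the remaining independent entries.

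By Harris's inequality [8], increasing and decreasing events are non-positively correlated under a product measure. Each entry negated in $C$ lies outside $O$, so it equals $1$ with conditional probability at most $1/(4W')$. A round therefore fails to return with conditional probability at most $\frac14$. ■

**Lemma 11.** *Let a finite set of cells be partitioned into blocks, and let $\mathcal F$ be a family of nonempty sets of at most $W$ cells. For a set $X$ of cells, let $\tau(X)$ be the least number of blocks that must be emptied so that $X$ contains no member of $\mathcal F$.*

*Let $X$ and $Y$ be random sets, each with independent parts $X_v$, $Y_v$ in the blocks $v$. Suppose that, for every $v$ and every family $\mathcal C$ of nonempty sets of at most $W$ cells of $v$,*

$$\Pr(Y_v\text{ contains a member of }\mathcal C)\ge4\Pr(X_v\text{ contains a member of }\mathcal C).$$

*Then $\mathbb E\,2^{\tau(X)}\le\mathbb E\,2^{\tau(Y)}$.*

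*Proof.* Obtain $Y'$ from $Y$ by emptying each block independently with probability $\frac12$. It satisfies the hypothesis with $2$ in place of $4$. Let $P(\mathcal F)$ be the probability that $Y'$ contains no member of $\mathcal F$. Then

$$P(\mathcal F)\ge\mathbb E\,2^{-\tau(Y)}\ge1/\mathbb E\,2^{\tau(Y)}.$$

It suffices to prove

$$\mathbb E\,2^{\tau(X)}\le1/P(\mathcal F). \tag{8}$$

We use induction on the number of blocks. For this purpose we allow $\emptyset\in\mathcal F$, in which case both sides are infinite. With no blocks the claim is immediate.

Assume $\emptyset\notin\mathcal F$ and fix a block $v$. For a set $B$ of its cells, let

$$\mathcal F_B=\{C\setminus v:\ C\in\mathcal F,\ C\cap v\subseteq B\},\qquad f(B)=1-\frac{P(\mathcal F_B)}{P(\mathcal F_\emptyset)}\in[0,1].$$

Here $P(\mathcal F_\emptyset)>0$, since $Y'$ is empty with positive probability. To remove all members of $\mathcal F$ from $X$ we may either keep $X_v$, or empty it at a price of one block. The inductive hypothesis therefore gives

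$$\mathbb E\,2^{\tau(X)}\le\frac{1}{P(\mathcal F_\emptyset)}\,\mathbb E\min\Big\{\frac1{1-f(X_v)},\,2\Big\}\le\frac{1+2\,\mathbb Ef(X_v)}{P(\mathcal F_\emptyset)}.$$

Now $f(B)$ is the probability that $B$, together with the part of $Y'$ outside $v$, contains a member of $\mathcal F$, given that this part alone contains none. So $f$ is an average of indicators of the events in the hypothesis, and $\mathbb Ef(Y'_v)\ge2\,\mathbb Ef(X_v)$. Hence

$$P(\mathcal F)=P(\mathcal F_\emptyset)\big(1-\mathbb Ef(Y'_v)\big)\le P(\mathcal F_\emptyset)\big(1-2\,\mathbb Ef(X_v)\big).$$

Multiplying the last two displayed bounds gives $P(\mathcal F)\,\mathbb E\,2^{\tau(X)}\le1$, which is (8). ■
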